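# Uniqueness in Place of Monotonicity: Iterative Proximal Stochastic Approximation for Lipschitz Variational Inequalities on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cartesian stochastic variational inequalities over compact convex sets without assuming monotonicity. Call a map *uniquely regularizable* if adding any positive diagonal linear term and any constant vector produces a problem with exactly one solution. We construct a distributed proximal scheme that uses one sample and one projection per iteration. Its iterates approach the solution set almost surely for every uniquely regularizable Lipschitz map, provided the proximal weights exceed the Lipschitz constant. For Cartesian $P_0$ maps, continuity suffices and the weights may be any positive numbers. The players draw their steplength exponents independently and store a slowly growing number of running averages. Depending on the form of the steplengths, the noise may be a martingale difference sequence with bounded variance or an integrable stationary ergodic process. We also prove a converse for classes of Lipschitz maps that are closed under the above perturbations. Such a class can be solved uniformly, by a method whose iterates depend continuously on the map, if and only if all its members are uniquely regularizable. We apply the scheme to routing over parallel links with user-specific Lipschitz marginal costs. The results are asymptotic and give no explicit rate.

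## I. Introduction

Let $K=K_1\times\cdots\times K_N$ be a product of compact convex sets, and let $F=(F_1,\ldots,F_N)$ be a continuous map observed through noisy samples. The Cartesian stochastic variational inequality $\mathrm{VI}(K,F)$ asks for a point $x\in K$ such that

$$(y_i-x_i)^TF_i(x)\ge0\qquad\text{for all }y_i\in K_i,\quad i=1,\ldots,N.\tag{1}$$

We seek distributed methods in which player $i$ controls $x_i$, sees only samples of $F_i$, and takes one projection step per iteration.

Koshal, Nedić and Shanbhag [1] showed that Tikhonov regularization can be run in this way when $F$ is monotone and Lipschitz and the players' steplengths are closely matched. They obtained a proximal-point analogue for strictly monotone maps. Monotonicity plays two roles in their Tikhonov analysis. It makes the diagonally regularized problems uniquely solvable, and it supplies the inequality by which a projection step follows their solutions. The first property holds much more widely, as two examples show.

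*a) Games with $P_0$ maps:* Regularized problems remain uniquely solvable for Cartesian $P_0$ maps, which is the basis of the two-loop Tikhonov theory in [2, Ch. 12] and [3]. This class contains Jordan's three-player matching pennies game [4]. Hart and Mas-Colell [5] used that game to show that stationary uncoupled dynamics without memory cannot converge in general.

*b) Routing games:* Orda, Rom and Shimkin [6] proved that users who split traffic over parallel links have a unique equilibrium, even if each has its own cost functions. Their argument survives regularization, although the map need not be Cartesian $P_0$. The convergence results that we know for this model, such as those in [6], [7], restrict the number of users, the number of links, or the form of the costs.

This raises the question of whether a single-loop method can work whenever the regularized problems have unique solutions. Later work has mostly taken other directions. Iterative regularization has been extended and accelerated for monotone maps [8], [9]. For nonmonotone maps, convergence has been proved under substitute inequalities, including cohypomonotonicity, weak Minty conditions, semimonotonicity and acute-angle conditions [10], [11], [12]. Rules based on random search converge in generic finite games [13], but they are not gradient-response methods.

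We answer the question for Lipschitz problems on compact sets.

1) *Uniqueness is sufficient.* We modify the iterative proximal-point method of [1] by centering it at a mixture of running averages. Suppose that $F$ is Lipschitz, the proximal weights exceed its Lipschitz constant, and all diagonally regularized problems have unique solutions. Then the iterates approach the solution set almost surely, under either noise model of Assumption 1 (Proposition 1 and Corollary 1). For continuous Cartesian $P_0$ maps, no Lipschitz condition is needed. The players share an iteration counter and the form of the steplengths, and their exponents must be distinct.

2) *Uniqueness is necessary for uniform convergence of continuous methods.* Consider classes of Lipschitz maps that are closed under diagonal regularization. The uniquely regularizable maps form the largest such class on which a continuous method, centralized or not, can converge uniformly. With exact observations, our scheme converges uniformly on each bounded part of this class (Proposition 2).

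The idea is to remove the regularization one scalar coordinate at a time, with each removal taking place on its own time scale. Each removal is then a fixed-point problem on an interval, where a unique fixed point attracts every trajectory of the averaged dynamics.

Several ingredients have precedents. Stabilization through separated adjustment speeds goes back to Fisher and Fuller [14] for matrices and to McFadden [15] for price adjustment. Stochastic approximation on several time scales was developed by Borkar [16] and by Leslie and Collins [17]. The latter paper, which treats Jordan's game, is the closest to ours in method. Its general theorem assumes stability of each reduced system, whereas we construct reduced systems whose stability follows from uniqueness. Auxiliary averages were used for local stabilization by Shamma and Arslan [18], and sums of geometrically weighted proximal terms appear in Allen-Zhu's recursive regularization for convex minimization [19].

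Section II describes the problem and the noise. Section III presents the scheme and proves its convergence, and Section IV proves the converse. Section V treats the two examples, and Section VI concludes.

We write $x_i\in\mathbb R^{n_i}$ for the block of player $i$ and $[x]_l$ for the $l$th scalar coordinate of $x\in\mathbb R^n$, where $n=\sum_in_i$. The norm is Euclidean, $\Pi_C$ is the projection onto $C$, and $\|F\|_\infty=\max_{x\in K}\|F(x)\|$. The solution set of (1) is $\mathrm{SOL}(K,F)$.

## II. Problem Description

Throughout, each $K_i$ is nonempty, compact and convex, and $F:K\to\mathbb R^n$ is continuous. If $F_i$ is the gradient in $x_i$ of an expected cost that is convex in $x_i$, then (1) describes the Nash equilibria. Define

$$I_l=\{[x]_l:x\in K\},\qquad \Delta^2=\sum_{l=1}^n|I_l|^2,\qquad \mathrm{Gap}(x;F)=\max_{y\in K}F(x)^T(x-y),$$

where $|I_l|$ is the length of the interval $I_l$. The gap is continuous and nonnegative on $K$, and it vanishes exactly on $\mathrm{SOL}(K,F)$.

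We use two standard facts. A variational inequality with a continuous map on a nonempty compact convex set has a solution [2, Cor. 2.2.5]. If the map depends continuously on a parameter and the solution is always unique, then the solution is continuous in the parameter, because every limit of solutions is a solution.

For a diagonal matrix $D$ and a vector $q\in\mathbb R^n$, let

$$F_{D,q}(x)=F(x)+Dx+q.$$

In a game, this amounts to giving each player an additional private, separable quadratic cost.

**Definition 1.** *Let $\varepsilon^*(F)$ be the infimum of all $\varepsilon>0$ such that $\mathrm{VI}(K,F_{D,q})$ has exactly one solution for every $q$ and every diagonal $D$ whose diagonal entries are at least $\varepsilon$. The map $F$ is uniquely regularizable if $\varepsilon^*(F)=0$.*

Recall that $F$ is a *Cartesian $P_0$ map* if, for all distinct $x,y\in K$, there is an $i$ with $x_i\ne y_i$ and $(x_i-y_i)^T(F_i(x)-F_i(y))\ge0$. Monotone maps have this property. The following relations are of a classical kind (see [2], [20]), and we prove them in the form needed here.

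**Lemma 1.** *Every continuous Cartesian $P_0$ map is uniquely regularizable. The converse holds when $n_i=1$ for all $i$.*

*Proof:* If $x$ and $y$ solve $\mathrm{VI}(K,F_{D,q})$, adding their inequalities gives

$$(x_i-y_i)^T(F_i(x)-F_i(y))\le-(x_i-y_i)^TD_i(x_i-y_i)$$

for every $i$, where $D_i$ is the $i$th block of $D$. For positive diagonal $D$, the $P_0$ property forces $x=y$.

Now let all blocks be scalar, and suppose that the $P_0$ property fails at $x\ne y$. Put $A=\{i:x_i\ne y_i\}$. For each integer $m\ge1$, Brouwer's theorem gives $x^m\in K$ that agrees with $x$ on $A$ and satisfies $x_i^m=\Pi_{K_i}[x_i-F_i(x^m)/m]$ for $i\notin A$. Define $y^m$ in the same way from $y$. Then $x^m\to x$ and $y^m\to y$, so for large $m$,

$$D_i:=-\frac{F_i(x^m)-F_i(y^m)}{x_i-y_i}>0\qquad(i\in A).$$

Set $q_i=-F_i(x^m)-D_ix_i$ for $i\in A$. For $i\notin A$, set $D_i=m$ and $q_i=-mx_i$. The distinct points $x^m$ and $y^m$ both solve $\mathrm{VI}(K,F_{D,q})$. ■

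At iteration $k\ge1$, player $i$ observes $F_i^k(x^k)$, where $F^k$ is a random map. All steplengths come from a family $\lambda_k(a)$ indexed by an exponent $a\in(0,1)$.

**Assumption 1.** *One of the following holds.*

*(a) $F^k=F+w^k$, where $\mathbb E[w^k\mid\mathcal F_k]=0$ and $\mathbb E[\|w^k\|^2\mid\mathcal F_k]\le\nu^2$ for a constant $\nu$. Here $\mathcal F_k$ is the history before the $k$th observation. The steplengths are $\lambda_k(a)=k^{-(1+a)/2}$.*

*(b) $F^k=\tilde F(\cdot,\xi^k)$, where $\{\xi^k\}$ is stationary and ergodic and $\tilde F$ is continuous in $x$ and measurable in $\xi$. Moreover, $\mathbb E\|F^1\|_\infty<\infty$ and $F(x)=\mathbb E[F^1(x)]$. The steplengths are $\lambda_k(a)=1/(k\ln^a(k+2))$.*

In both cases,

$$0<\lambda_k(a)\le1,\qquad\lambda_k(a)\to0,\qquad\sum_k\lambda_k(a)=\infty,\qquad\frac{\lambda_k(b)}{\lambda_k(a)}\to0\ \text{ if }b>a.\tag{2}$$

Following Kushner and Clark [21], we average the noise over windows. Given $a$ and $\tau>0$, let $k^+$ be the least integer with $\sum_{t=k}^{k^+-1}\lambda_t(a)\ge\tau$, and put $W_k=\{k,\ldots,k^+-1\}$. Then $\sum_{t\in W_k}\lambda_t(a)\to\tau$ as $k\to\infty$. Let $\omega_t$ be the modulus of continuity of $F^t$.

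**Lemma 2.** *Let Assumption 1 hold, and fix a countable set of exponents. There are a constant $M$ and a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds almost surely. For every exponent $a$ in the set, every $\tau>0$ and every rational $\delta>0$,*

$$\lim_{k\to\infty}\Big\|\sum_{t\in W_k}\lambda_t(a)(F^t-F)\Big\|_\infty=0,\tag{3}$$

$$\limsup_{k\to\infty}\sum_{t\in W_k}\lambda_t(a)\|F^t\|_\infty\le M\tau,\qquad\limsup_{k\to\infty}\sum_{t\in W_k}\lambda_t(a)\omega_t(\delta)\le\omega(\delta)\tau.\tag{4}$$

*Proof:* Write $\lambda_t=\lambda_t(a)$. In case (a), $\sum_t\lambda_t^2<\infty$. The martingale series $\sum_t\lambda_tw^t$ and $\sum_t\lambda_t(\|w^t\|-\mathbb E[\|w^t\|\mid\mathcal F_t])$ are therefore bounded in $L^2$ and converge almost surely. The claims follow with $M=\|F\|_\infty+\nu$ and with $\omega$ equal to the modulus of continuity of $F$.

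In case (b), put $M=\mathbb E\|F^1\|_\infty$ and $\omega(\delta)=\mathbb E[\omega_1(\delta)]$. Dominated convergence gives $\omega(\delta)\to0$. Apply Birkhoff's theorem to $\|F^t\|_\infty$, to $\omega_t(\delta)$ for rational $\delta$, and to $F^t(x)$ for $x$ in a countable dense subset of $K$. Approximation by finite $\delta$-nets from that subset shows that $k^{-1}\sum_{t\le k}F^t\to F$ uniformly, almost surely.

Let $\{u^t\}$ be a sequence in a normed space whose partial sums $U_t$ satisfy $c=\limsup_t\|U_t\|/t<\infty$. Summation by parts gives

$$\sum_{t\in W_k}\lambda_tu^t=\lambda_{k^+}U_{k^+-1}-\lambda_kU_{k-1}+\sum_{t\in W_k}(\lambda_t-\lambda_{t+1})U_t.$$

Since $t\lambda_t\to0$ and $t(\lambda_t-\lambda_{t+1})/\lambda_t\to1$, the norm of this sum has upper limit at most $c\tau$. Taking $u^t=F^t-F$, $u^t=\|F^t\|_\infty$ and $u^t=\omega_t(\delta)$ proves (3) and (4). ■

## III. Stochastic Iterative Proximal Schemes with Multiple Centers

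For each coordinate $l$ that it controls, a player keeps scalar *centers* $z_{l,j}$, $j\ge1$. Player $i$ chooses a proximal weight $\theta_i>0$ and an exponent $a_i$. For each of its centers it also chooses an exponent $b_{l,j}$ and a starting time $k_{l,j}$, with $k_{l,j}\to\infty$ as $j\to\infty$.

Given $x^1\in K$ and $z_{l,j}^1=[x^1]_l$, the scheme is

$$\begin{aligned}
x_i^{k+1}&=\Pi_{K_i}\big[x_i^k-\lambda_k(a_i)\big(F_i^k(x^k)+\theta_i(x_i^k-\bar z_i^k)\big)\big],\qquad[\bar z^k]_l=\sum_{j\ge1}2^{-j}z_{l,j}^k,\\
z_{l,j}^{k+1}&=z_{l,j}^k+\mathbf 1_{\{k\ge k_{l,j}\}}\,\lambda_k(b_{l,j})\big([x^k]_l-z_{l,j}^k\big).
\end{aligned}\tag{MIPP}$$

We call this the multi-center iterative proximal-point method. Its first line is the proximal update of [1], with $\bar z^k$ in place of the previous iterate. Centers that have not started act together as a Tikhonov term anchored at $x^1$, and they need not be stored separately. The choice $k_{l,j}=2^j$ requires $O(\log k)$ stored numbers per coordinate.

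**Assumption 2.** *For all distinct $x,y\in K$,*

$$\max_ip_i(x,y)>0,\qquad\text{where }p_i(x,y)=(x_i-y_i)^T\big(F_i(x)-F_i(y)+\theta_i(x_i-y_i)\big).$$

For a Lipschitz map, this can always be arranged through the weights. If $F$ has Lipschitz constant $L$ and all $\theta_i>L$, then $\sum_ip_i(x,y)>0$. For a Cartesian $P_0$ map, any positive weights satisfy the assumption.

**Assumption 3.** *The exponents satisfy $a_i\in(0,1/2)$ and $b_{l,j}\in(1-2^{-j},1-2^{-j-1})$, and no two of them are equal.*

Independent uniform draws from these intervals satisfy Assumption 3 with probability one. We regard the exponents and starting times as fixed before the run begins.

### A. Auxiliary Regularized Problems

Each center remains in its interval $I_l$. The state $s=(x,z)$ thus belongs to $S=K\times\prod_{l,j}I_l$, which is compact under the metric

$$\rho(s,s')=\sum_i\|x_i-x_i'\|+\sum_{l,j}2^{-j}|z_{l,j}-z_{l,j}'|.$$

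List the blocks and centers as $v_1,v_2,\ldots$ in order of increasing exponent, that is, from fastest to slowest. After renumbering the players, $v_i=x_i$ for $i\le N$. The $n$ centers with $j=1$ come next, then those with $j=2$, and so on. Let $\Theta$ be the diagonal matrix with entry $\theta_i$ on the coordinates of player $i$.

For $s\in S$ and $r\ge0$, we define *Problem $r$* in an unknown $y\in K$. It describes the equilibrium reached when $v_1,\ldots,v_r$ have settled and the later components are held fixed.

- For $r\le N$, require $y_i=x_i$ when $i>r$, and
$$(u-y_i)^T\big(F_i(y)+\theta_i(y_i-\bar z_i)\big)\ge0\qquad\text{for all }u\in K_i,\ i\le r.\tag{5}$$
- For $r\ge N$, require $y\in\mathrm{SOL}(K,F+R_r(\cdot,s))$, where
$$[R_r(y,s)]_l=\Theta_{ll}\sum_{j:\ z_{l,j}\text{ is listed after }v_r}2^{-j}\big([y]_l-z_{l,j}\big).\tag{6}$$

The definitions agree at $r=N$. Problem $r$ depends only on the components listed after $v_r$.

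The linear part of $R_r(\cdot,s)$ is a positive diagonal matrix $D^{(r)}$. Its entries are nonincreasing in $r$, and $D^{(N+nJ)}=2^{-J}\Theta$. Call $r$ *admissible* if $r\le N$, or if all diagonal entries of $D^{(r)}$ exceed $\varepsilon^*(F)$. Every index below an admissible one is admissible.

For admissible $r$, Problem $r$ has a unique solution $Y_r(s)$ under Assumption 2. For $r>N$ this follows from Definition 1. For $r\le N$, two solutions $y,y'$ satisfy $p_i(y,y')\le0$ for $i\le r$ by (5), and $p_i(y,y')=0$ for $i>r$, so $y=y'$. Each $Y_r$ is therefore continuous, and hence uniformly continuous, on $S$. Note that $Y_0(s)=x$.

For admissible $r\ge1$, define a target $v_r^*$ and a mean direction $G_r$ by

$$\begin{aligned}
v_r^*(s)&=(Y_r(s))_r,&G_r(s)&=F_r(Y_{r-1}(s))+\theta_r(x_r-\bar z_r)&&\text{if }r\le N,\\
v_r^*(s)&=[Y_r(s)]_l,&G_r(s)&=z_{l,j}-[Y_{r-1}(s)]_l&&\text{if }v_r=z_{l,j}.
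\end{aligned}$$

The next lemma converts uniqueness into a descent inequality.

**Lemma 3.** *Let Assumptions 2 and 3 hold, let $r\ge1$ be admissible, and let $s\in S$.*

*(a) If $v_r=v_r^*(s)$, then $Y_{r-1}(s)=Y_r(s)$.*

*(b) If $v_r\ne v_r^*(s)$, then $(v_r-v_r^*(s))^TG_r(s)>0$.*

*Proof:* (a) If $r\le N$, the $r$th block of $Y_r(s)$ equals $x_r$. If $v_r=z_{l,j}$, the term by which $R_{r-1}$ differs from $R_r$ vanishes at $Y_r(s)$. In either case $Y_r(s)$ solves Problem $r-1$, whose solution is unique.

(b) First let $r\le N$, and put $y=Y_{r-1}(s)$ and $y'=Y_r(s)$. Then $y_r=x_r\ne y_r'$. We have $p_i(y,y')\le0$ for $i<r$ by (5), and $p_i(y,y')=0$ for $i>r$. Assumption 2 gives $p_r(y,y')>0$. Relation (5) for $y'$ also gives

$$(x_r-y_r')^T\big(F_r(y')+\theta_r(y_r'-\bar z_r)\big)\ge0.$$

The sum of these two inequalities is the claim.

Now let $v_r=z_{l,j}$. For $t\in I_l$, let $s(t)$ be the state $s$ with this center replaced by $t$, and put $\varphi(t)=[Y_{r-1}(s(t))]_l$. The function $\varphi$ is continuous and maps $I_l$ into itself.

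If $\varphi(t)=t$, the term of $R_{r-1}$ belonging to this center vanishes at $Y_{r-1}(s(t))$. That point then solves Problem $r$, which does not depend on $t$, so $t=v_r^*(s)$. Thus $t-\varphi(t)$ has no zero other than $v_r^*(s)$. It is nonnegative at the right endpoint of $I_l$ and nonpositive at the left endpoint. By the intermediate value theorem, it is positive to the right of $v_r^*(s)$ and negative to the left. Taking $t=z_{l,j}$ proves the claim. ■

### B. Almost Sure Convergence

We now show that the iterates follow every admissible auxiliary problem. Write $s^k=(x^k,z^k)$.

**Lemma 4.** *Let Assumptions 1–3 hold. Almost surely, $x^k-Y_r(s^k)\to0$ for every admissible $r$.*

*Proof:* Fix a sample path on which Lemma 2 holds for all exponents in use. We argue by induction on $r$, the case $r=0$ being trivial. Suppose that $r$ is admissible and

$$x^k-Y_{r-1}(s^k)\to0.\tag{7}$$

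Drop the subscript $r$ from $v_r$, $v_r^*$ and $G_r$. Let $\lambda_k$ be the steplength of $v$, and let $C$ be its domain, either $K_r$ or $I_l$. For all large $k$,

$$v^{k+1}=\Pi_C[v^k-\lambda_kh^k],\qquad h^k=\begin{cases}F_r^k(x^k)+\theta_r(x_r^k-\bar z_r^k),&r\le N,\\ z_{l,j}^k-[x^k]_l,&v=z_{l,j}.\end{cases}$$

In the second case the projection has no effect.

Fix $\tau>0$ and use the windows $W_k$ of the steplength $\lambda_k$. Below, $o(1)$ refers to $k\to\infty$ with $\tau$ fixed. Put $\theta_{\max}=\max_i\theta_i$ and $B=1+M+(1+\theta_{\max})\Delta$. By (4), for all large $k$,

$$\max_{k\le t\le k^+}\|v^t-v^k\|\le\sum_{t\in W_k}\lambda_t\|h^t\|\le B\tau.\tag{8}$$

*Step 1: Motion within a window.* At iteration $t$, any component moves by at most its own steplength times $\|F^t\|_\infty+(1+\theta_{\max})\Delta$. By (2) and (4), each component listed after $v$ moves by $o(1)$ over the window. The centers are bounded and their weights in $\rho$ are summable, so the total $\rho$-displacement of these components is also $o(1)$. Since $v^*$ depends only on them,

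$$\max_{k\le t\le k^+}\|v^*(s^t)-v^*(s^k)\|=o(1).\tag{9}$$

The map $Y_{r-1}$ depends only on $v$ and the later components. By (7), (8) and uniform continuity, there is a rational $\delta(\tau)>0$, tending to zero with $\tau$, such that

$$\max_{t\in W_k}\|x^t-x^k\|\le\delta(\tau)\qquad\text{for all large }k.\tag{10}$$

*Step 2: The mean direction.* Write $\delta=\delta(\tau)$ and $\eta(\tau)=\omega(\delta)+(1+\theta_{\max})\delta+B\tau$. Then $\eta(\tau)\to0$ as $\tau\to0$. We claim that

$$\Big\|\sum_{t\in W_k}\lambda_th^t-\tau G(s^k)\Big\|\le\tau\eta(\tau)+o(1).\tag{11}$$

Suppose that $r\le N$. By (4) and (10), replacing $F_r^t(x^t)$ with $F_r^t(x^k)$ changes the sum by at most $\tau\omega(\delta)+o(1)$. By (3) and (7),

$$\sum_{t\in W_k}\lambda_tF_r^t(x^k)=\tau F_r(Y_{r-1}(s^k))+o(1).$$

All centers are listed after $v$, so within the window the proximal term differs from its value at time $k$ by at most $\theta_{\max}\delta+o(1)$. This proves (11) for $r\le N$.

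If $v$ is a center, then $|h^t-h^k|\le B\tau+\delta$ on the window by (8) and (10), and $h^k-G(s^k)\to0$ by (7). Again (11) follows.

*Step 3: Descent.* Let $y=v^*(s^k)\in C$. Nonexpansiveness of the projection gives

$$\|v^{t+1}-y\|^2\le\|v^t-y\|^2-2\lambda_t(v^t-y)^Th^t+\lambda_t^2\|h^t\|^2.$$

Sum over $W_k$ and use $\|v^t-v^k\|\le\sum_{u=k}^{t-1}\lambda_u\|h^u\|$ to obtain

$$\|v^{k^+}-y\|^2\le\|v^k-y\|^2-2(v^k-y)^T\sum_{t\in W_k}\lambda_th^t+\Big(\sum_{t\in W_k}\lambda_t\|h^t\|\Big)^2.$$

Put $d_k=\|v^k-v^*(s^k)\|\le\Delta$ and $\Gamma(s)=(v-v^*(s))^TG(s)$. Relations (8), (9) and (11) yield

$$d_{k^+}^2\le d_k^2-2\tau\Gamma(s^k)+\tau\big(2\Delta\eta(\tau)+B^2\tau\big)+o(1).\tag{12}$$

*Step 4: Conclusion.* Fix $\beta>0$. By Lemma 3(b) and compactness, there is $\gamma>0$ such that $\Gamma(s)\ge\gamma$ whenever $\|v-v^*(s)\|\ge\beta$. Choose $\tau$ so small that $2\Delta\eta(\tau)+B^2\tau<\gamma$ and $B\tau<\beta$. For all large $k$, relations (8), (9) and (12) give

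$$d_k\ge\beta\ \Longrightarrow\ d_{k^+}^2\le d_k^2-\tau\gamma,\qquad\text{and}\qquad\max_{k\le t\le k^+}|d_t-d_k|\le\beta.\tag{13}$$

Follow the endpoints of consecutive windows. After at most $1+\Delta^2/(\tau\gamma)$ windows, the error falls below $\beta$. By (13), it is at most $2\beta$ at all later endpoints and at most $3\beta$ between them. Since $\beta$ was arbitrary, $d_k\to0$.

Lemma 3(a) and compactness now give $Y_{r-1}(s^k)-Y_r(s^k)\to0$. Together with (7), this completes the induction. ■

Our main convergence result follows. It also bounds the error when uniqueness fails for small regularization.

**Proposition 1.** *Let $K$ be a product of nonempty compact convex sets, let $F$ be continuous, and let Assumptions 1–3 hold. With $\theta_{\min}=\min_i\theta_i$, the iterates of (MIPP) satisfy*

$$\limsup_{k\to\infty}\mathrm{Gap}(x^k;F)\le2\,\frac{\theta_{\max}}{\theta_{\min}}\,\Delta^2\,\varepsilon^*(F)\qquad\text{almost surely}.\tag{14}$$

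*In particular, if $F$ is uniquely regularizable, then $\mathrm{dist}(x^k,\mathrm{SOL}(K,F))\to0$ almost surely.*

*Proof:* Suppose that $r=N+nJ$ is admissible, and let $y=Y_r(s)$. By (6), $|[R_r(y,s)]_l|\le2^{-J}\theta_{\max}|I_l|$. Hence, for every $u\in K$,

$$F(y)^T(y-u)\le R_r(y,s)^T(u-y)\le2^{-J}\theta_{\max}\Delta^2.$$

Lemma 4 and uniform continuity of the gap give

$$\limsup_{k\to\infty}\mathrm{Gap}(x^k;F)\le2^{-J}\theta_{\max}\Delta^2.$$

If $\varepsilon^*(F)=0$, this holds for every $J$. The gap then tends to zero, and every accumulation point of $\{x^k\}$ is a solution. Otherwise, take the largest $J\ge0$ for which $N+nJ$ is admissible. Then $2^{-J-1}\theta_{\min}\le\varepsilon^*(F)$, which gives (14). ■

Lemma 1 and the remarks after Assumption 2 give the following cases.

**Corollary 1.** *Let Assumptions 1 and 3 hold. The iterates of (MIPP) approach $\mathrm{SOL}(K,F)$ almost surely in each of these cases:*

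*(a) $F$ is uniquely regularizable and $L$-Lipschitz, and $\theta_i>L$ for all $i$;*

*(b) $F$ is a continuous Cartesian $P_0$ map, and the $\theta_i$ are any positive numbers;*

*(c) all $K_i$ are intervals, $F$ is continuous and uniquely regularizable, and the $\theta_i$ are any positive numbers.*

## IV. Necessity of Unique Regularizability

In this section observations are exact, so $F^k=F$. Let $\mathcal B_L$ be the set of maps $K\to\mathbb R^n$ whose Lipschitz constant and supremum norm are at most $L$. A class $\mathcal C$ of Lipschitz maps is *closed under private costs* if $F_{D,q}\in\mathcal C$ whenever $F\in\mathcal C$, $D$ is positive diagonal and $q\in\mathbb R^n$.

Call $\mathcal C$ *uniformly learnable* if, for each $L$, there are maps $\mathcal M_k:\mathcal C\cap\mathcal B_L\to K$, continuous in the supremum norm, such that

$$\sup_{F\in\mathcal C\cap\mathcal B_L}\mathrm{Gap}(\mathcal M_k(F);F)\to0.\tag{15}$$

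We think of $\mathcal M_k(F)$ as the $k$th iterate of a method. The definition covers every deterministic method built from evaluations of $F$, projections and other continuous operations. The method may be centralized and may inspect the whole map.

We first show that continuous approximate solutions force uniqueness. The first step of the proof is related to the connectedness theorem for weakly univalent maps of Gowda and Sznajder [22].

**Lemma 5.** *Let $F$ be $L$-Lipschitz. Suppose that for every positive diagonal $D$, every closed ball $Q$ about the origin and every $\eta>0$, there is a continuous $\sigma:Q\to K$ with $\mathrm{Gap}(\sigma(q);F_{D,q})\le\eta$ for all $q\in Q$. Then $F$ is uniquely regularizable.*

*Proof:* *Step 1: Every regularized solution set is connected.* Fix $D$, put $H=F_{D,0}$, and let $L'$ be a Lipschitz constant of $H$. The normal map

$$\Psi(u)=H(\Pi_Ku)+u-\Pi_Ku$$

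satisfies $\mathrm{SOL}(K,H-p)=\Pi_K(\Psi^{-1}(p))$. It suffices to prove that each fiber $\Psi^{-1}(p_0)$ is connected. With $c=\max_{x\in K}\|x-H(x)\|$, we have $\|\Psi(u)-u\|\le c$, so the fiber is compact.

Let $Q$ have radius $\|p_0\|+2c$, and take $\sigma$ for a given $\eta$. For $p\in Q$, put

$$x=\sigma(-p),\qquad U(p)=x-H(x)+p,\qquad x'=\Pi_KU(p).$$

The projection inequality gives $\|x-x'\|^2\le(H(x)-p)^T(x-x')\le\eta$. Therefore

$$\|\Psi(U(p))-p\|=\|H(x')-H(x)+x-x'\|\le(1+L')\sqrt\eta=:\eta'.\tag{16}$$

Take $u_1,u_2\in\Psi^{-1}(p_0)$. For $m=1,2$, the continuous map $p\mapsto u_m+p-U(p)$ sends $Q$ into itself. Brouwer's theorem gives $p_m\in Q$ with $U(p_m)=u_m$, and (16) gives $\|p_m-p_0\|\le\eta'$. The image under $U$ of the segment $[p_1,p_2]$ is thus a path from $u_1$ to $u_2$ on which $\|\Psi-p_0\|\le2\eta'$. This path lies in the ball of radius $\|p_0\|+3c$.

Suppose that the fiber splits into two nonempty compact sets at distance $2d>0$, and choose $u_1$ and $u_2$ in different parts. Each such path contains a point at distance at least $d$ from the fiber. As $\eta\to0$, these points have an accumulation point in the fiber, which is a contradiction.

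*Step 2: Connectedness implies uniqueness.* Put $\kappa=L+1$. For any positive diagonal $D$, the problems regularized by $D+\kappa I$ are strongly monotone and have unique solutions. We remove $\kappa$ from one diagonal entry at a time. Let $\mathbf e_l$ be the $l$th unit vector. It suffices to show, for every positive diagonal $D$, that uniqueness for $D+\kappa\mathbf e_l\mathbf e_l^T$ and all $q$ implies uniqueness for $D$ and all $q$.

Fix $q$. For $t\in\mathbb R$, let $X(t)$ be the unique solution for the map

$$y\mapsto F_{D,q}(y)+\kappa([y]_l-t)\mathbf e_l.$$

The function $\varphi(t)=[X(t)]_l$ is continuous and bounded. For $0\le\delta<D_{ll}$ and $t_0\in\mathbb R$, let $\Sigma_\delta$ be the solution set for the map

$$y\mapsto F_{D,q}(y)-\delta([y]_l-t_0)\mathbf e_l.$$

This set is connected by Step 1.

Put $T(y)=[y]_l+(\delta/\kappa)([y]_l-t_0)$. The two displayed maps agree at $y$ when $t=T(y)$. Thus $y\in\Sigma_\delta$ if and only if $y=X(T(y))$. It follows that $T$ maps $\Sigma_\delta$ bijectively onto the zero set of

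$$h_\delta(t)=t-\varphi(t)-\frac\delta\kappa\big(\varphi(t)-t_0\big).$$

That zero set is therefore an interval.

If $\Sigma_0=\mathrm{SOL}(K,F_{D,q})$ has two points, then $\varphi(t)=t$ on a nondegenerate interval. Choose $t_0$ in its interior and take $0<\delta<D_{ll}$. Near $t_0$ we have $h_\delta(t)=-(\delta/\kappa)(t-t_0)$, whereas $h_\delta(t)\to+\infty$ as $t\to+\infty$. So $t_0$ is an isolated zero and there is another zero to its right. This contradicts the fact that the zero set is an interval. ■

Next we record a uniform version of Proposition 1.

**Lemma 6.** *Let $\mathcal A$ be a set of continuous, uniquely regularizable maps that is compact in the supremum norm. Suppose that its members satisfy Assumption 2 with the same weights. Run (MIPP) with exact observations, either steplength family, and fixed parameters satisfying Assumption 3. Then $\mathrm{Gap}(x^k;F)\to0$ uniformly over $F\in\mathcal A$ and $x^1\in K$.*

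*Proof:* Regard $F$ as an additional state component that never moves. The maps $Y_r$, $v_r^*$ and $G_r$ are continuous on the compact space $S\times\mathcal A$. Their moduli of continuity and the number $\gamma$ in Step 4 of Lemma 4 can thus be chosen independently of $F$.

The sum in (3) is zero. By the Arzelà–Ascoli theorem, (4) holds uniformly with a common $M$ and $\omega$. The windows depend on neither $F$ nor $x^1$.

Consequently, if (7) holds uniformly, so do (8)–(12), and (13) holds from a common iteration onward. The bound $1+\Delta^2/(\tau\gamma)$ on the number of further windows is also common. Hence $d_k\to0$ uniformly, and compactness gives $x^k-Y_r(s^k)\to0$ uniformly. Induction on $r$ and the estimate in the proof of Proposition 1 finish the argument. ■

**Proposition 2.** *Let $\mathcal C$ be a class of Lipschitz maps on the compact set $K$ that is closed under private costs. Then $\mathcal C$ is uniformly learnable if and only if every member is uniquely regularizable. In that case, (15) is achieved by (MIPP) with exact observations, any weights $\theta_i>L$, and any exponents satisfying Assumption 3.*

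*Proof:* Suppose that $\mathcal C$ is uniformly learnable. Fix $F\in\mathcal C$, a positive diagonal $D$ and a closed ball $Q$. The maps $F_{D,q}$, $q\in Q$, lie in $\mathcal C\cap\mathcal B_L$ for some $L$. For any $\eta>0$ and all large $k$, the function $\sigma(q)=\mathcal M_k(F_{D,q})$ meets the requirement of Lemma 5. Hence $F$ is uniquely regularizable.

For the converse, let $\mathcal A_L$ be the set of all uniquely regularizable maps in $\mathcal B_L$. We show that it is closed. Suppose that $F^{(m)}\in\mathcal A_L$ and $F^{(m)}\to F$ uniformly. For positive diagonal $D$, the unique solution $\sigma_m(q)$ of $\mathrm{VI}(K,F^{(m)}_{D,q})$ is continuous in $q$, and

$$\mathrm{Gap}(\sigma_m(q);F_{D,q})\le\Delta\|F^{(m)}-F\|_\infty.$$

Lemma 5 gives $F\in\mathcal A_L$.

The Arzelà–Ascoli theorem now shows that $\mathcal A_L$ is compact, so Lemma 6 applies when all $\theta_i>L$. Finally, each iterate of (MIPP) is obtained from $F$ by finitely many continuous operations. ■

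The class of all uniquely regularizable Lipschitz maps is itself closed under private costs. It is therefore the largest uniformly learnable class with this closure property. Proposition 2 does not exclude nonuniform convergence on other classes, such as potential games, and it does not apply to discontinuous procedures such as grid search.

## V. Case Study

### A. Routing with User-Specific Costs

Suppose that $N$ users share a finite set of parallel links. User $i$ sends flow $x_{ie}$ on link $e$ and has the nonempty strategy set

$$K_i=\Big\{x_i:\ 0\le x_{ie}\le u_{ie}\text{ for all }e,\ \ \sum_ex_{ie}=r_i\Big\}.$$

Let $X_e=\sum_ix_{ie}$ be the total flow on link $e$. The expected marginal costs have the form

$$F_{ie}(x)=c_{ie}(x_{ie},X_e),\qquad c_{ie}\text{ nondecreasing in each argument}.\tag{17}$$

This includes costs $\sum_ex_{ie}d_{ie}(X_e)$ with smooth, convex, nondecreasing delays $d_{ie}$ that vary across users. Rate control with a concave utility is included by adding a private link for the traffic that a user withholds.

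**Proposition 3.** *Let $F$ have the form (17) and be $L$-Lipschitz on $K$. Let Assumptions 1 and 3 hold, and let all $\theta_i>L$. For any number of users and links, the iterates of (MIPP) approach the equilibrium set almost surely. If every $c_{ie}$ is strictly increasing in its first argument, they converge almost surely to the unique equilibrium.*

*Proof:* Regularization preserves the form (17) and makes every $c_{ie}$ strictly increasing in its first argument. By Corollary 1(a), it suffices to prove uniqueness in that case. We use the argument of [6].

Let $x$ and $x'$ be solutions, with link totals $X_e$ and $X_e'$. At $x$, user $i$ has a multiplier $\pi_i$ such that $F_{ie}(x)\le\pi_i$ when $x_{ie}>0$, and $F_{ie}(x)\ge\pi_i$ when $x_{ie}<u_{ie}$. Define $\pi_i'$ in the same way at $x'$. If $x_{ie}>x_{ie}'$ and $X_e\ge X_e'$, then

$$\pi_i\ge F_{ie}(x)>F_{ie}(x')\ge\pi_i'.$$

Symmetrically, $x_{ie}<x_{ie}'$ and $X_e\le X_e'$ imply $\pi_i<\pi_i'$. No user can have links of both kinds.

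If $E=\{e:X_e>X_e'\}$ were nonempty, some user would have $\sum_{e\in E}(x_{ie}-x_{ie}')>0$. Its total flow is fixed, so it would have a link of the first kind in $E$ and one of the second kind outside $E$. Thus $E$ is empty, and equality of the total flows gives $X_e=X_e'$ for all $e$. Any user with $x_i\ne x_i'$ would now have links of both kinds. Hence $x=x'$. ■

These games need not be Cartesian $P_0$. Take two users, three links and $c_{ie}=m_{ie}(x_{ie}+X_e)$, with $m_{11}=m_{22}=30$ and all other $m_{ie}=1$. Let $r_i=u_{ie}=1$. For small $t>0$ there are feasible profiles with

$$x_1-x_1'=t(1,-3,2),\qquad x_2-x_2'=t(-3,1,2).$$

For both users, $(x_i-x_i')^T(F_i(x)-F_i(x'))=(-30+15+12)t^2<0$. In particular, no positive rescaling of the users' costs makes this game monotone.

### B. Comparison with the Iterative Tikhonov Scheme

Let $K=[-1,1]^3$ and $F_i(x)=g(x_{i+1})$, with indices modulo 3, where $g$ is continuous and strictly increasing and $g(0)=0$. The choice $g(t)=t$ is a form of Jordan's game.

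The only solution is the origin. Indeed, at a solution, $x_{i+1}\ne0$ forces $x_i$ to have the opposite sign, which is impossible around an odd cycle. The same parity argument applied to $x-y$ shows that $F$ is $P_0$. By Corollary 1(b), (MIPP) converges to the origin for every such $g$.

For $g(t)=t^3$ and $x=(t,-t,0)$, we have $x^TF(x)=-t^4$ and $\|F(x)\|^2=2t^6$. The weak Minty inequality $x^TF(x)\ge-\varrho\|F(x)\|^2$ therefore fails for every finite $\varrho$.

The Tikhonov scheme of [1] with common parameters already fails for $g(t)=t$, even without noise.

**Proposition 4.** *Let $g(t)=t$, let $\alpha_k,\varepsilon_k\in(0,1]$ with $\varepsilon_k\to0$, and let*

$$x^{k+1}=\Pi_K[x^k-\alpha_k(F(x^k)+\varepsilon_kx^k)].$$

*If the coordinates of $x^1\in K$ are not all equal, then $x^k$ does not converge to the solution.*

*Proof:* Let $y^k$ be the point before projection, and let $x_\perp$ denote the component of $x$ orthogonal to $(1,1,1)$. On that plane $F$ is a rotation by $2\pi/3$, so

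$$\|y_\perp^k\|^2=\big[(1-\alpha_k\varepsilon_k)^2+\alpha_k(1-\alpha_k\varepsilon_k)+\alpha_k^2\big]\|x_\perp^k\|^2.$$

The bracket is positive, and it is at least 1 when $\varepsilon_k\le1/2$.

If $x_\perp^k\ne0$, then $y_\perp^k\ne0$ and $|\sum_iy_i^k|\le|\sum_ix_i^k|<3$. Projection onto the cube cannot make all coordinates of such a point equal. Hence $x_\perp^k\ne0$ for all $k$. If $x^k\to0$, the projection is eventually inactive, and $\|x_\perp^k\|$ is eventually positive and nondecreasing. This is a contradiction. ■

## VI. Concluding Remarks

For Lipschitz problems on compact sets, unique solvability of the diagonally regularized problems is enough for distributed stochastic approximation with one sample and one projection per iteration. Among classes closed under private costs, it is also necessary for uniform convergence of any continuous method. A uniqueness theorem for a family of Lipschitz games on compact sets thus becomes a convergence theorem whenever it tolerates private separable quadratic costs.

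Unlike [1], we require compact strategy sets and do not select a particular point of a nonsingleton solution set. Corollary 1(a) needs a bound on the Lipschitz constant. The memory grows without bound, though as slowly as desired. Finally, the time scales separate very slowly, and we make no claim of practical efficiency.
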